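# Probe Modes and the Sample Complexity of Uniform Low-Rank Recovery in Multi-Frequency Spherical Near-Field Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how the probe affects the number of polychromatic spherical near-field samples needed to stably recover every rank-$r$ matrix of Wigner D-function coefficients. We consider band limit $L$, $N=2L(L+2)$ unknowns at each of $N_f$ frequencies, and $r\le\min(L,N_f)$. Sampling is nonadaptive, and probes are idealized, with response vectors that span frequency-independent planes. With the standard $\mu=\pm1$ probe, stable recovery needs a constant fraction of $NN_f$ samples, even for rank one. With the best probe having azimuthal modes $|\mu|\le Q$, where $1\le Q\le L$, it needs $r\big(N+N_fL/(Q+\sqrt L)\big)$ samples up to logarithmic factors in $L$, and nuclear norm minimization attains this number. Thus one extra mode, $\mu=0$, reaches the dimension count up to logarithms when $N_f\le L^{3/2}$. The main tool is an uncertainty principle for random-sign multipliers on the sphere, which holds up to the optimal area $L^{-1/2}$ apart from logarithms.**

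***Index Terms*—Compressed sensing, antenna measurements, low-rank matrix recovery, probe design, uncertainty principle.**

## I. Introduction

A broadband antenna is characterized by measuring its near field at many positions and frequencies. At each frequency the data are a series of Wigner D-functions on the rotation group, and the Wigner D-function coefficients (WDFCs) determine the radiation pattern [2]. The cost of this procedure grows with the product of the number of coefficients and the number of frequencies.

Valdez, Rezac, Wakin, and Gordon [1] proposed modeling the WDFCs at all frequencies as a low-rank matrix. They also proposed polychromatic samples, which combine all frequencies with random signs. The method did well in their simulations. They had no guarantee for it, and listed uniform low-rank guarantees as future work.

Their simulations use a probe that responds only to the azimuthal modes $\mu=\pm1$. For full sampling this is the economical choice, since more modes enlarge the standard grid. In this article we show that it is the wrong choice for uniform low-rank recovery, and we determine how much further modes can help.

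The rest of this section states the problem and reviews related work. Section II sets up the model, Section III presents the results, and Section IV concludes. The Supplementary Material (Section V) contains the proofs.

### A. Notation

The band limit is $L=n_{\max}\ge2$. We put $N=2L(L+2)$, $d_n=2n+1$, and $\ell=\ln(2L)$. The group $G=\mathrm{SO}(3)$, the sphere, and circles carry their uniform probability measures, and $|E|$ is the measure of $E$. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

### B. Problem Statement

*Problem 1 (Choice of Probe):* Suppose the probe may use the azimuthal modes $|\mu|\le Q$. How many samples, chosen in advance, are needed to stably recover every WDFC matrix of rank at most $r$ over $N_f$ frequencies? How does this compare with the $\mu=\pm1$ probe?

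### C. Approach and Contributions

Table I gives our answer for $r\le\min(L,N_f)$, in the probe model of Section II.

TABLE I. SAMPLES NEEDED FOR UNIFORM STABLE RECOVERY

| Probe | Samples | Number of samples |
|---|---|---|
| Any | Monochromatic | At least $NN_f$ |
| Two modes, e.g., $\mu=\pm1$ | Polychromatic | At least $cNN_f$ |
| Best with $\mu\in\{-1,0,1\}$ | Polychromatic | $r(N+N_f\sqrt L)$, up to logarithms |
| Best of order at most $Q$, $1\le Q\le L$ | Polychromatic | $r\big(N+N_fL/(Q+\sqrt L)\big)$, up to logarithms |

The number of samples is governed by the smallest set of rotations on which a received signal can concentrate. With two modes, a signal can concentrate on a spot of measure $L^{-2}$. With modes up to $Q$, it can always concentrate on a belt of measure $(Q+\sqrt L)/L$. We construct probes for which these belts are essentially the worst case.

The difficult case is that of three modes. There we decompose a signal into waves running along great circles. We show that a function with small support has a sparse profile along most of these circles, and then apply a one-dimensional estimate on each circle.

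### D. Prior Work

*1) Near-Field Measurements:* Compressive guarantees for sparse WDFCs are given in [4] at one frequency and in [1] across a band. Probes with additional modes have been studied in order to correct for their effect [3]. We know of no earlier uniform low-rank guarantee for these measurements, and of no earlier study of Problem 1.

*2) Low-Rank Recovery:* The uniform guarantees of [5], [6] use a restricted isometry property and do not apply to the rank-one measurements considered here. The closest work is that of Ahmed and Romberg [7], whose measurements pair a Fourier vector with a sign vector. In our notation, they recover a fixed matrix of coherence $\mu_0^2$ from $r(N+\mu_0^2N_f)$ samples, up to logarithms. They remove the coherence assumption by spreading the signals with a different random filter in each channel. We borrow the idea of random spreading, but our probe acts identically in all channels and must commute with rotations.

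The guarantees for column-wise sketching in [8] require that no column be too large. That work also notes that a matrix with a single nonzero column defeats such sketches. Our lower bounds combine this observation with a counting argument in the spirit of Landau [9]. Our recovery proof uses symmetrization and contraction as in the small-ball method [10].

*3) Uncertainty Principles:* On the circle, the estimate we need follows from the method of Rudelson and Vershynin [11]. Chaos bounds [12] give restricted isometries for orbits of random vectors [13], and we use them in the same way for $Q\ge\sqrt L$. For a bounded number of modes on the sphere, direct use of these methods reaches only sets of area $1/L$. Theorem 6 reaches $1/\sqrt L$. Uncertainty principles on manifolds that relate the support of a function to the size of its spectrum appear in [14].

Our wave packets are of the kind used by Smith [15], and the geometric step is a variant of Córdoba's Kakeya argument [16]. We also use Rudelson's sampling argument [17] and a continuous version of the spread subspaces of [18].

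## II. Background

### A. Wigner D-Functions and Probes

Let $\boldsymbol D_n(g)$ be the irreducible unitary representation of $G$ of dimension $d_n$, with entries $D^n_{m\mu}(g)$ for $|m|,|\mu|\le n$. If $k_t$ is the rotation by $t$ about the $z$-axis, then $\boldsymbol D_n(k_t)\boldsymbol e_\mu=e^{-i\mu t}\boldsymbol e_\mu$. In Euler angles $(\alpha,\beta,\gamma)$, the top row is [19]

$$D^n_{n\mu}=(-1)^{n-\mu}\binom{2n}{n+\mu}^{1/2}\cos^{n+\mu}\tfrac\beta2\,\sin^{n-\mu}\tfrac\beta2\;e^{-in\alpha-i\mu\gamma}.\tag{1}$$

This convention differs from that of [1] by a relabeling of the angles. The functions $\sqrt{d_n}D^n_{m\mu}$ form an orthonormal basis of $L_2(G)$. For $u\in L_2(G)$ we write

$$\widehat{\boldsymbol u}_n^{\mu}=\big(\langle u,\sqrt{d_n}D^n_{m\mu}\rangle\big)_{|m|\le n}\in\mathbb C^{d_n}.$$

At degree $n$, a probe has two response vectors $(C^\mu_{n,\tau})_\mu$, one for each polarization $\tau$ [1, Eq. (2)]. The signals it can receive depend only on the plane these vectors span. We assume that this plane does not depend on frequency. The assumption is automatic for a $\mu=\pm1$ probe that separates the polarizations.

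*Definition 1 (Probe):* A probe is a sequence of two-dimensional subspaces $P_n\subset\mathbb C^{d_n}$, $1\le n\le L$. Its modes are the indices $\mu$ at which some vector of some $P_n$ is nonzero. It has order at most $Q$ if all its modes satisfy $|\mu|\le Q$.

Note that order at most one allows $\mu=0$. Choose an orthonormal basis $\boldsymbol c_{n,1},\boldsymbol c_{n,2}$ of $P_n$, and collect the $N$ functions

$$\phi_{nmj}(g)=\sqrt{d_n}\,\boldsymbol e_m^T\boldsymbol D_n(g)\boldsymbol c_{n,j}$$

in a vector $\boldsymbol\phi(g)$. They form an orthonormal basis of the space $V$ of received signals. This space is invariant under left translation, and $\|\boldsymbol\phi(g)\|_2^2=N$ for every $g$.

The signal at frequency $f_i$ is $\boldsymbol\phi(g)^T\boldsymbol a_i$. The unknown $\boldsymbol A=[\boldsymbol a_1\cdots\boldsymbol a_{N_f}]\in\mathbb C^{N\times N_f}$ is the WDFC matrix written in this basis.

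*Remark 2:* Every probe in Definition 1 can observe the very matrix $\boldsymbol A$ that is modeled as low-rank in [1]. Indeed, the functions $D^n_{m\mu}$ are linearly independent. So there are finitely many rotations $h_k$ and weights $b_k$ such that $\sum_kb_k\boldsymbol D_n(h_k)$ maps $\boldsymbol e_1,\boldsymbol e_{-1}$ to $\boldsymbol c_{n,1},\boldsymbol c_{n,2}$ for all $n\le L$. Then $\boldsymbol\phi(g)=\sum_kb_k\boldsymbol\phi^{\pm1}(gh_k)$, where $\boldsymbol\phi^{\pm1}$ belongs to the $\mu=\pm1$ probe. This describes an ideal rigid array with frequency-independent weights.

### B. Linear Inverse Problem Formulation

A sampling scheme consists of positions $g_k\in G$ and vectors $\boldsymbol\epsilon_k\in\mathbb C^{N_f}$, $1\le k\le M$, normalized by $M^{-1}\sum_k\|\boldsymbol\epsilon_k\|_2^2\le N_f$. The data are

$$\boldsymbol y=\mathcal L(\boldsymbol A)+\boldsymbol\eta,\qquad[\mathcal L(\boldsymbol A)]_k=M^{-1/2}\boldsymbol\phi(g_k)^T\boldsymbol A\boldsymbol\epsilon_k,\qquad\|\boldsymbol\eta\|_2\le\eta_0.\tag{2}$$

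Rademacher vectors $\boldsymbol\epsilon_k$ give the polychromatic samples of [1]. The scheme is monochromatic if each $\boldsymbol\epsilon_k$ has one nonzero entry. Weights such as $\sqrt{\sin\beta}$ can be absorbed into $\boldsymbol\epsilon_k$. We estimate $\boldsymbol A$ by

$$\underset{\boldsymbol Z\in\mathbb C^{N\times N_f}}{\text{minimize}}\ \|\boldsymbol Z\|_*\quad\text{subject to }\|\mathcal L(\boldsymbol Z)-\boldsymbol y\|_2\le\eta_0.\tag{3}$$

*Definition 3 (Stability):* A scheme is $(r,\kappa)$-stable if $\|\mathcal L(\boldsymbol X)\|_2\ge\kappa\|\boldsymbol X\|_F$ whenever $\operatorname{rank}\boldsymbol X\le r$.

This condition is necessary for any algorithm to recover all matrices of rank at most $r$ with error at most $\eta_0/\kappa$. To see this, give it the data $\mathcal L(\boldsymbol X)/2$, which could come from either $\boldsymbol 0$ or $\boldsymbol X$.

### C. Probabilistic Tools

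For a subset $T$ of a normed space, let $\mathcal N(T,t)$ be its covering number at radius $t$, and put $\mathcal D(T)=\int_0^\infty\sqrt{\ln\mathcal N(T,t)}\,dt$. We use symmetrization, contraction, convex concentration, and the inequalities of Khintchine, Dudley, and Chevet, together with the dual Sudakov inequality, all as in [20]. We also use the matrix Khintchine inequality [21] and the following result.

*Theorem 4 (Chaos Bound [12, Th. 1.4 and Eq. (2.1)]):* Let $\mathcal B=-\mathcal B$ be a set of matrices with the operator norm, and let $\boldsymbol\sigma$ be a Rademacher vector. Then

$$\mathbb E\sup_{\boldsymbol B\in\mathcal B}\|\boldsymbol B\boldsymbol\sigma\|_2^2\lesssim\sup_{\boldsymbol B\in\mathcal B}\|\boldsymbol B\|_F^2+\mathcal D(\mathcal B)^2.$$

## III. Theoretical Analysis

### A. Necessary Numbers of Samples

The lower bounds hold for arbitrary positions and frequency combinations.

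*Theorem 5 (Lower Bounds):* Let $1\le r\le\min(L,N_f)$ and $0<\kappa\le1$. Consider an $(r,\kappa)$-stable scheme with $M$ samples.

a) If the probe has only two modes, then $M\gtrsim NN_f/\ln^2(2/\kappa)$.

b) If the probe has order at most $Q$, then

$$M\ge\max\left\{rN,\ \frac{rN_fL}{12\big(Q+\sqrt{L\ln(4/\kappa)}\big)}\right\}.$$

c) If the scheme is monochromatic, then $M\ge NN_f$.

*Proof:* See Section V-A.

By part a), compression by a factor $\rho$ with a $\mu=\pm1$ probe amplifies noise by at least $ce^{c\sqrt\rho}$ on some rank-one matrix. This does not conflict with the experiments in [1]. The matrix in question is a narrow beam aimed at a thinly sampled region.

### B. An Uncertainty Principle on the Sphere

*Theorem 6 (Random-Sign Multipliers):* Let $\mu,\nu\in\{-1,0,1\}$ and $0<\delta\le1$, and let $\sigma_1,\dots,\sigma_L$ be independent Rademacher variables. Then

$$\mathbb E\sup_{u,v}\left|\sum_{n=1}^L\sigma_n\langle\widehat{\boldsymbol u}_n^\mu,\widehat{\boldsymbol v}_n^\nu\rangle\right|\lesssim\big(\delta\sqrt L\,\ell^{13}\big)^{1/4},\tag{4}$$

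where $u,v$ range over the unit vectors of $L_2(G)$ whose supports have measure at most $\delta$.

*Proof:* See Section V-C.

For $\mu=\nu=0$ this concerns ordinary spherical harmonics. Let $\Pi_n$ project onto the harmonics of degree $n$, and put $R=\sum_{n=1}^L\sigma_n\Pi_n$. For most choices of signs, $\|1_{E'}R1_E\|\le0.1$ simultaneously for all sets $E,E'$ of area at most $cL^{-1/2}\ell^{-13}$.

The power of $L$ is optimal for every choice of signs. The harmonic $Y_L^L$ satisfies $RY_L^L=\pm Y_L^L$ and has 99% of its energy on a belt of area $O(L^{-1/2})$.

### C. Sufficient Numbers of Samples

*Theorem 7 (Uniform Low-Rank Estimation of WDFCs):* There are absolute constants $C,\kappa_0>0$ with the following property. For each integer $1\le Q\le L$, there exist a probe of order at most $Q$ and $J\le CN\ell^3$ positions that serve for all $r,N_f\ge1$ as follows. Sample each position $p$ times, with independent Rademacher vectors, where

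$$M=Jp\ge C\left(rN\ell+N\ell^5+\frac{rN_fL\,\ell^{13}}{Q+\sqrt L}\right).\tag{5}$$

Then, with probability at least $1-e^{-rN_f}$, the scheme is $(r,\kappa_0)$-stable, and for all $\boldsymbol A$ and $\boldsymbol\eta$ in (2), every solution $\widehat{\boldsymbol A}$ of (3) satisfies

$$\|\boldsymbol A-\widehat{\boldsymbol A}\|_F\le\frac{\|\boldsymbol A-\boldsymbol A_r\|_*}{\sqrt r}+C\eta_0.\tag{6}$$

Here $\boldsymbol A_r$ is a best rank-$r$ approximation of $\boldsymbol A$.

*Proof:* See Sections V-D and V-E.

The positions are drawn uniformly from $G$. For $Q\le\sqrt L$, the probe is

$$P_n=\Big\{\sum_{|\mu|\le1}c_\mu\boldsymbol e_\mu:\ \sigma_{n,-1}c_{-1}+\sigma_{n,0}c_0+\sigma_{n,1}c_1=0\Big\},\tag{7}$$

where the $\sigma_{n,\mu}$ are independent random signs. Theorems 5 and 7 together answer Problem 1.

*Corollary 8 (Sample Complexity):* Let $1\le Q\le L$ and $1\le r\le\min(L,N_f)$. Let $M_*$ be the least size of an $(r,\kappa_0)$-stable scheme over all probes of order at most $Q$. Then

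$$r\left(N+\frac{N_fL}{Q+\sqrt L}\right)\lesssim M_*\lesssim\ell^{13}\,r\left(N+\frac{N_fL}{Q+\sqrt L}\right).$$

*Remark 9:* Up to logarithms, Corollary 8 has three consequences. Three modes attain the dimension count $r(N+N_f)$ when $N_f\le L^{3/2}$. Raising the order from $1$ to $\sqrt L$ gains nothing, whatever $N_f$ is. When $N_f\ge N$, the dimension count is attained only at order comparable to $L$.

## IV. Conclusion

Uniform low-rank compression of broadband near-field measurements needs both polychromatic samples and a probe with more than two modes. For ranks up to the band limit, we determined the number of nonadaptive samples at each probe order, up to logarithmic factors.

The results are theoretical. The logarithmic factors are not optimized, and (5) certifies no savings at the band limit $L=20$ used in [1]. Our probes are random and idealized, and we do not address their construction or the hardware for polychromatic sampling. Explicit probes remain to be found, as does the sharp sample complexity for $r\gg L$.

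## V. Supplementary Material: Proofs

### A. Proof of Theorem 5

*Lemma 10:* Let $u_1,\dots,u_r\in V$ be orthonormal, and suppose $\int_{E^c}|u_j|^2\le\tau<\kappa^2/6$ for all $j$. Then every $(r,\kappa)$-stable scheme has $M\ge rN_f/(6|E|)$.

*Proof:* Suppose $M<rN_f/(6|E|)$. If $h$ is uniform on $G$, so is each $h^{-1}g_k$. By Markov's inequality, there is an $h$ such that $hE$ contains at most $3|E|M\le rN_f/2$ of the $g_k$ and

$$\frac1M\sum_{k:\,g_k\notin hE}\|\boldsymbol\epsilon_k\|_2^2\sum_{j=1}^r|u_j(h^{-1}g_k)|^2\le3\tau rN_f.\tag{8}$$

Consider the matrices whose columns represent functions in the span of the translates $u_j(h^{-1}\cdot)$. They have rank at most $r$ and form a space of dimension $rN_f$. On this space, the left side of (8) is the squared Hilbert–Schmidt norm of the part of $\mathcal L$ sampled outside $hE$.

The samples inside $hE$ vanish on a subspace of dimension at least $rN_f/2$. That subspace therefore contains an $\boldsymbol X$ with $\|\boldsymbol X\|_F=1$ and $\|\mathcal L(\boldsymbol X)\|_2^2\le6\tau<\kappa^2$, a contradiction. ∎

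*Part a).* Since $P_1$ is a plane, the two modes lie in $\{-1,0,1\}$, and every $P_n$ is their coordinate plane. One of the modes, say $\mu$, is $\pm1$. We have $D^n_{\mu\mu}=D^1_{\mu\mu}P^{(0,2)}_{n-1}(\cos\beta)$, where $P^{(0,2)}_{n-1}$ is a Jacobi polynomial and $|D^1_{\mu\mu}|=\cos^2(\beta/2)$ [19]. So $V$ contains $D^1_{\mu\mu}$ times any polynomial in $\cos\beta$ of degree less than $L$.

Let $j=\lceil C\ln(2/\kappa)\rceil$. Injectivity on the matrices with a fixed one-dimensional column space gives $M\ge N_f$, which proves the claim if $j>L/4$. Otherwise put $K=\lfloor L/j\rfloor$, $E=\{\beta\le4\pi/K\}$, and

$$u=D^1_{\mu\mu}\left(\frac{\sin(K\beta/2)}{K\sin(\beta/2)}\right)^{2j}.$$

The last factor has degree $j(K-1)<L$ in $\cos\beta$, so $u\in V$. The quotient is at least $1/2$ for $\beta\le1/K$, and its modulus is always at most $\pi/(K\beta)$. The density of $\beta$ is $\frac12\sin\beta$, so

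$$\|u\|_2^2\gtrsim K^{-2}2^{-4j},\qquad\int_{E^c}|u|^2\lesssim K^{-2}4^{-4j}.$$

Apply Lemma 10 to $u/\|u\|_2$ with rank one, $\tau\lesssim2^{-4j}$, and $|E|\lesssim j^2/N$.

*Part b).* The matrices with rows in a fixed $r$-dimensional space form a space of dimension $rN$, so $M\ge rN$.

For the second bound, consider the functions $\phi_{nnj}$ with $L/2<n\le L$ and $j=1,2$. There are at least $L\ge r$ of them. The variable $t=\cos^2(\beta/2)$ is uniform on $[0,1]$. By (1) and integration in $\gamma$, its law under $|\phi_{nnj}|^2dg$ is a mixture of the laws $\mathrm{Beta}(n+\mu+1,n-\mu+1)$ with $|\mu|\le Q$.

Each of these is the law of the $(n+\mu+1)$-th smallest of $d_n$ independent uniform variables. Put $x=Q/L+\sqrt{\ln(4/\kappa)/L}$. Since $d_n\ge L$, Hoeffding's inequality gives

$$\int_{|t-1/2|>x}|\phi_{nnj}|^2\le2\exp\big(-2(d_nx-Q)^2/d_n\big)\le\kappa^2/8.$$

Apply Lemma 10 with $E=\{|t-1/2|\le x\}$, which has measure at most $2x$.

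*Part c).* The matrices supported on one column form an $N$-dimensional space and have rank at most one. So each frequency needs $N$ samples. ∎

### B. Two Entropy Estimates

Let $\boldsymbol D(g)=\bigoplus_{n=1}^L\boldsymbol D_n(g)$. Let $\mathcal C$ be the convex hull of $\{\zeta\boldsymbol D(g):|\zeta|=1,\ g\in G\}$, with the operator norm.

*Lemma 11:* $\mathcal D(\mathcal C)\lesssim\ell^2$.

*Proof:* We use Maurey's empirical method. Each element of $\mathcal C$ is the mean of a random matrix $\zeta\boldsymbol D(g)$. By symmetrization and the matrix Khintchine inequality, some average of $k$ samples lies within $C\sqrt{\ell/k}$ of it.

Take $k\asymp\ell/t^2$. Since $\boldsymbol D$ is $O(L)$-Lipschitz, each $(\zeta,g)$ can be rounded to a net of size $(CL/t)^4$ with error at most $t/2$. Thus $\ln\mathcal N(\mathcal C,t)\lesssim\ell^2/t^2$ for $L^{-2}\le t\le1$. For smaller $t$, a volume bound gives $\ln\mathcal N(\mathcal C,t)\lesssim L^3\ln(3/t)$. Integrating the square roots proves the lemma. ∎

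For a function $\xi$ on the circle and $\theta>0$, put $\widetilde\xi(n)=\int\xi(t)e^{int}dt$ and $\|\xi\|_{(\theta)}=\|\xi\|_2+\|\xi\|_1/\theta$.

*Lemma 12 (After [11]):* If $|b_n|\le1$, then

$$\mathbb E\sup_{\|\xi\|_{(\theta)},\|\chi\|_{(\theta)}\le1}\left|\sum_{n=1}^L\sigma_nb_n\widetilde\xi(n)\overline{\widetilde\chi(n)}\right|\lesssim\theta\ell^2.$$

*Proof:* Let $T$ be the set of vectors $(\widetilde\xi(n))_{n=1}^L$ with $\|\xi\|_{(\theta)}\le1$, equipped with the maximum norm. Their coordinates are diagonal entries of $\int\xi(t)\boldsymbol D(k_t)dt\in\theta\mathcal C$. So $\mathcal D(T)\lesssim\theta\ell^2$.

The set $T$ also lies in the Euclidean unit ball. Hence the process $\sum_n\sigma_nb_nx_n\overline{y_n}$ on $T\times T$ is subgaussian for the metric $\|\boldsymbol x-\boldsymbol x'\|_\infty+\|\boldsymbol y-\boldsymbol y'\|_\infty$. Apply Dudley's inequality. ∎

### C. Proof of Theorem 6

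*1) Wave Packets:* Fix $K\ge1$ and $|\mu|\le1$. Put $z(g)=e^{-i\alpha}\sin\beta$, $\rho=e^{-1/K}$, and

$$\psi(g)=K^{-9/4}D^1_{1\mu}(g)\big(1-\rho z(g)\big)^{-4},\qquad Wu(h)=\int_Gu(g)\overline{\psi(h^{-1}g)}\,dg.$$

By (1) and Stirling's formula, $D^n_{n\mu}=s_nz^{n-1}D^1_{1\mu}$, where $s_n$ is real and $|s_n|\asymp n^{-1/4}$. Also $(1-\rho z)^{-4}=\sum_{n\ge1}\binom{n+2}3(\rho z)^{n-1}$. Therefore

$$\psi=\sum_{n\ge1}\lambda_nd_nD^n_{n\mu},\qquad\lambda_n\in\mathbb R,\qquad|\lambda_n|\asymp(n/K)^{9/4}e^{-n/K}.\tag{9}$$

Since $D^n_{n\mu}(h^{-1}g)=\sum_m\overline{D^n_{mn}(h)}D^n_{m\mu}(g)$, we obtain

$$Wu(hk_t)=\sum_{n\ge1}\lambda_nU_n(h)e^{-int},\qquad U_n(h)=\sqrt{d_n}\sum_m[\widehat{\boldsymbol u}^\mu_n]_mD^n_{mn}(h).\tag{10}$$

So $W$ turns the degree $n$ into a Fourier frequency on each circle $t\mapsto hk_t$. The $\lambda_n$ are bounded, and thus $\|Wu\|_2\lesssim\|u\|_2$.

Let $h_1,h_2,h_3$ be the columns of $h$, and let $x$ be the third column of $g$. Then $z=z(h^{-1}g)=x\cdot h_1-i\,x\cdot h_2$. Replacing $h$ by $hk_t$ multiplies $z$ by $e^{it}$, fixes $h_3$, and moves $h_1$ around the great circle with pole $h_3$.

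We have $|1-\rho z|\ge1-\rho\ge1/(2K)$ and $|1-z|\le2|1-\rho z|$. Moreover, $|1-z|$ is at least both $1-|z|$ and $1-\operatorname{Re}z$. Hence

$$|\psi(h^{-1}g)|\lesssim\frac{K^{7/4}}{(1+K|1-z|)^4},\qquad2|1-z|\ge\max\{(x\cdot h_3)^2,\ |x-h_1|^2\}.\tag{11}$$

Finally, $|1-se^{it}|\ge|t|/\pi$ for $0\le s\le1$ and $|t|\le\pi$, which gives

$$\int(1+K|1-e^{it}z|)^{-2}dt\lesssim1/K.\tag{12}$$

*2) Profiles Along Great Circles:* Define the mixed norm

$$\|F\|_{2,1}^2=\int_G\Big(\int|F(hk_t)|\,dt\Big)^2dh.$$

The next lemma is the main step.

*Lemma 13:* For every $u\in L_2(G)$,

$$\|Wu\|_{2,1}\lesssim\big(\sqrt K\ln(2K)\big)^{1/4}\|u\|_1^{1/2}\|u\|_2^{1/2}.$$

*Proof:* By duality, $\|Wu\|_{2,1}=\langle Wu,F\rangle$ for some $F$ with $|F(h)|\le a(h_3)$, where $a\ge0$ has unit norm in $L_2(S^2)$. Put

$$w(s)=\frac1{1+Ks^2},\qquad H(x)=K^{3/4}\int_{S^2}a(\omega)\,w(x\cdot\omega)\,d\omega.$$

Comparing $w(x\cdot\omega)$ with $w(y\cdot\omega)$ shows that

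$$H(x)\le2(1+K|x-y|^2)H(y).\tag{13}$$

We claim that every great circle $\Gamma$ satisfies

$$\int_\Gamma H(y)^2dy\lesssim\sqrt K\ln(2K).\tag{14}$$

Let $\omega_0$ be a pole of $\Gamma$, and put $\vartheta(\omega)=(1+K|\omega\times\omega_0|^2)^{1/2}$. Direct integration gives $\int_\Gamma w(y\cdot\omega)dy=1/\vartheta(\omega)$.

For a fixed $y\in\Gamma$, use coordinates with first axis $y$ and third axis $\omega_0$. Write $\omega=(s,\sqrt{1-s^2}\sin t,\sqrt{1-s^2}\cos t)$, so that $s$ and $t$ are independent and uniform. Since $|\omega\times\omega_0|\ge|\sin t|$,

$$\int_{S^2}\frac{w(y\cdot\omega)}{\vartheta(\omega)}d\omega\lesssim\int_{-1}^1\frac{ds}{1+Ks^2}\int\frac{dt}{(1+K\sin^2t)^{1/2}}\lesssim\frac{\ln(2K)}K.$$

The Cauchy–Schwarz inequality now yields

$$H(y)^2\lesssim\sqrt K\ln(2K)\int_{S^2}a(\omega)^2\,\vartheta(\omega)\,w(y\cdot\omega)\,d\omega.$$

Integrating over $y\in\Gamma$ proves (14).

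For $\Lambda>0$, let $F_1$ be the restriction of $F$ to $\{h:H(h_1)\le\Lambda\}$, and put $F_2=F-F_1$. Given $h_3$, the point $h_1$ is uniform on a great circle. So (14) and Chebyshev's inequality give

$$\|F_2\|_2^2\lesssim\Lambda^{-2}\sqrt K\ln(2K).$$

Next we show that $\|W^*F_1\|_\infty\lesssim\Lambda$. We may assume that the closed set $\{H\le\Lambda\}$ is nonempty. Fix $g$ with third column $x$, and let $y$ be a point of this set nearest to $x$. Then $|x-h_1|\ge|x-y|$ wherever $F_1(h)\ne0$. For such $h$, (11) gives

$$|\psi(h^{-1}g)|\lesssim\frac{K^{7/4}\,w(x\cdot h_3)}{(1+K|x-y|^2)(1+K|1-z|)^2}.$$

Integrate first along each circle using (12), and then over $h_3$. By (13),

$$|W^*F_1(g)|=\left|\int_GF_1(h)\psi(h^{-1}g)\,dh\right|\lesssim\frac{H(x)}{1+K|x-y|^2}\le2\Lambda.$$

Altogether,

$$\langle Wu,F\rangle\lesssim\Lambda\|u\|_1+\Lambda^{-1}\big(\sqrt K\ln(2K)\big)^{1/2}\|u\|_2.$$

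Optimizing over $\Lambda$ proves the lemma. ∎

*3) Summation Over Scales:* Put $\theta=(\delta\sqrt L\,\ell)^{1/4}$. Fix a power of two $K\le L$, and let $I=[K,2K)\cap[1,L]$. Let $W'$ and $\lambda_n'$ be the transform and coefficients for the mode $\nu$, and let $U_n'$ be the functions in (10) for $v$.

Set $\xi_h(t)=Wu(hk_t)$ and $\chi_h(t)=W'v(hk_t)$. By (10) and orthonormality,

$$\sum_{n\in I}\sigma_n\langle\widehat{\boldsymbol u}^\mu_n,\widehat{\boldsymbol v}^\nu_n\rangle=\sum_{n\in I}\sigma_n\langle U_n,U_n'\rangle=\int_G\sum_{n\in I}\frac{\sigma_n}{\lambda_n\lambda_n'}\widetilde\xi_h(n)\overline{\widetilde\chi_h(n)}\,dh.\tag{15}$$

By (9), the numbers $1/(\lambda_n\lambda_n')$ are bounded on $I$. Lemma 12 therefore bounds the integrand by $\Delta_K\|\xi_h\|_{(\theta)}\|\chi_h\|_{(\theta)}$. Here $\Delta_K$ does not depend on $u$, $v$, or $h$, and $\mathbb E\Delta_K\lesssim\theta\ell^2$.

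Since $\|u\|_1\le\sqrt\delta$, Lemma 13 gives

$$\Big(\int_G\|\xi_h\|_{(\theta)}^2dh\Big)^{1/2}\le\|Wu\|_2+\|Wu\|_{2,1}/\theta\lesssim1,$$

and the same holds for $\chi_h$. So (15) has modulus $O(\Delta_K)$, uniformly in $u$ and $v$. Summing over the $O(\ell)$ values of $K$ gives the bound $O(\theta\ell^3)$, which is (4). ∎

### D. Construction of the Probes

Call a probe *$\delta$-spreading* if $\int_E|v|^2\le\frac34\|v\|_2^2$ for all $v\in V$ and all $E$ with $|E|\le\delta$.

*Lemma 14:* For $1\le Q\le L$, there is a $\delta$-spreading probe of order at most $Q$ with $\delta\gtrsim(Q+\sqrt L)/(L\ell^{13})$.

*Proof:* Let $\Pi_V$ be the orthogonal projection onto $V$. Since $\|1_E\Pi_V\|=\|\Pi_V1_E\|$, it suffices to show that $\|\Pi_Vu\|_2^2\le3/4$ for all unit $u$ whose support has measure at most $\delta$.

*Three modes.* For the probe (7),

$$\begin{aligned}\|\Pi_Vu\|_2^2&=\sum_{n=1}^L\Big(\sum_{|\mu|\le1}\|\widehat{\boldsymbol u}_n^\mu\|_2^2-\frac13\Big\|\sum_{|\mu|\le1}\sigma_{n,\mu}\widehat{\boldsymbol u}_n^\mu\Big\|_2^2\Big)\\&\le\frac23+\frac13\sum_{\mu\ne\nu}\Big|\sum_{n=1}^L\sigma_{n,\mu}\sigma_{n,\nu}\langle\widehat{\boldsymbol u}_n^\mu,\widehat{\boldsymbol u}_n^\nu\rangle\Big|.\end{aligned}$$

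For each pair $\mu\ne\nu$, the products $\sigma_{n,\mu}\sigma_{n,\nu}$ are independent signs. By Theorem 6 and Markov's inequality, this probe is $cL^{-1/2}\ell^{-13}$-spreading with probability at least $0.9$. This settles the case $Q\le\max(Q_0,\sqrt L)$ for any absolute constant $Q_0$.

*Many modes.* Suppose $Q>\max(Q_0,\sqrt L)$. Put $q_n=\min(n,Q)$ and, with independent signs,

$$\boldsymbol c_{n,1}=q_n^{-1/2}\sum_{\mu=1}^{q_n}\sigma_{n,\mu}\boldsymbol e_\mu,\qquad\boldsymbol c_{n,2}=q_n^{-1/2}\sum_{\mu=1}^{q_n}\sigma_{n,-\mu}\boldsymbol e_{-\mu}.$$

Then $\|\Pi_Vu\|_2=\|\boldsymbol B_u\boldsymbol\sigma\|_2$, where $\boldsymbol B_u$ is block diagonal with blocks $q_n^{-1/2}[\widehat{\boldsymbol u}_n^{\pm1}\cdots\widehat{\boldsymbol u}_n^{\pm q_n}]$.

Use Bessel's inequality for $n\ge Q_0$, and $\|\widehat{\boldsymbol u}_n^\mu\|_2^2\le d_n\delta$ for $n<Q_0$. This gives $\|\boldsymbol B_u\|_F^2\le1/Q_0+2Q_0^2\delta$.

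Up to conjugation, each block of $\boldsymbol B_u$ is a submatrix of $\int\overline u\boldsymbol D\in\sqrt\delta\,\mathcal C$, multiplied by $\sqrt{d_n/q_n}\le\sqrt{3L/Q}$. By Lemma 11 and Theorem 4,

$$\mathbb E\sup_u\|\Pi_Vu\|_2^2\lesssim1/Q_0+Q_0^2\delta+\delta L\ell^4/Q.$$

Choose $Q_0$ large, and then $\delta=cQ/(L\ell^4)$ with $c$ small. Markov's inequality completes the proof. ∎

### E. Proof of Theorem 7

Fix the $\delta$-spreading probe of Lemma 14. Given positions $g_1,\dots,g_J$, let $\boldsymbol\Phi$ be the matrix with rows $J^{-1/2}\boldsymbol\phi(g_i)^T$. In this subsection, $|S|$ is the cardinality of an index set $S$.

*Lemma 15:* There are $J\asymp N\ell^3$ positions such that $\|\boldsymbol\Phi\|^2\le2$ and

$$\sum_{i\notin S}|[\boldsymbol\Phi\boldsymbol a]_i|^2\ge\tfrac1{16}\|\boldsymbol a\|_2^2\quad\text{for all }\boldsymbol a\in\mathbb C^N\text{ and all }|S|\le\delta J/16.\tag{16}$$

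*Proof:* Draw $J\ge N$ positions independently and uniformly. For $B\in(0,\infty]$, write $v_B=\min(|v|,B)$ and

$$\Delta_B=\sup_{v\in V,\ \|v\|_2\le1}\Big|\frac1J\sum_iv_B(g_i)^2-\int v_B^2\Big|.$$

Symmetrize and condition on the positions. The resulting Rademacher process is subgaussian for the metric $2\sqrt{(1+\Delta_B)/J}\,\max_i|v(g_i)-v'(g_i)|$.

We have $\|\boldsymbol\phi(g_i)\|_2=\sqrt N$. So in the seminorm $\max_i|v(g_i)|$, the unit ball of $V$ has radius at most $\sqrt N$. The dual Sudakov inequality and a volume bound give

$$\ln\mathcal N(t)\lesssim\min\{Nt^{-2}\ln J,\ N\ln(1+2\sqrt N/t)\}.$$

Dudley's inequality yields

$$\mathbb E\Delta_B\lesssim\sqrt{N\ln^3(J)/J}\,\sqrt{1+\mathbb E\Delta_B}.$$

Thus, for $J=\lceil CN\ell^3\rceil$, with probability at least $0.9$ we have $\Delta_B\le1/8$ for both $B=\infty$ and $B=\delta^{-1/2}$. The first case gives $\|\boldsymbol\Phi\|^2\le2$.

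For the second, let $v\in V$ have unit norm. The set $\{|v|>B\}$ has measure at most $\delta$, so $\int v_B^2\ge1/4$. Hence

$$\frac1J\sum_{i\notin S}|v(g_i)|^2\ge\frac18-\frac{|S|}{\delta J}\ge\frac1{16}.\qquad∎$$

Fix these positions, and let $\boldsymbol\epsilon_{ik}$, $1\le k\le p$, be the Rademacher vectors used at $g_i$.

*Lemma 16:* If $M\ge C(rN\ell+N\ell^5+rN_f/\delta)$, then with probability at least $1-e^{-rN_f}$,

$$\|\boldsymbol X\|_F\le16\|\mathcal L(\boldsymbol X)\|_2+\frac{\|\boldsymbol X\|_*}{6\sqrt r}\quad\text{for all }\boldsymbol X.\tag{17}$$

*Proof:* Let $\mathcal K=\{\boldsymbol X:\|\boldsymbol X\|_F=1,\ \|\boldsymbol X\|_*\le6\sqrt r\}$. By homogeneity, it suffices to show that $\|\mathcal L(\boldsymbol X)\|_2\ge1/16$ on $\mathcal K$. Let $\boldsymbol x_i^T$ be the rows of $\boldsymbol\Phi\boldsymbol X$, and put

$$\xi_i=\frac1p\sum_{k=1}^p\big(|\operatorname{Re}\boldsymbol x_i^T\boldsymbol\epsilon_{ik}|+|\operatorname{Im}\boldsymbol x_i^T\boldsymbol\epsilon_{ik}|\big).$$

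Then $\|\boldsymbol\xi\|_2\le\sqrt2\|\mathcal L(\boldsymbol X)\|_2$. Khintchine's inequality gives $\mathbb E\xi_i\ge\|\boldsymbol x_i\|_2/\sqrt2$. For a nonempty index set $S$, define

$$Z_S=\sup_{\boldsymbol X\in\mathcal K}\Big|\sum_{i\in S}(\xi_i-\mathbb E\xi_i)\Big|,\qquad Y_S=\sup_{\boldsymbol X\in\mathcal K}\frac1p\Big|\sum_{i\in S}\sum_k\boldsymbol x_i^T\boldsymbol\epsilon_{ik}\Big|.$$

Symmetrization and contraction give $\|Z_S\|_{L_q}\lesssim\|Y_S\|_{L_q}$ for all $q\ge1$.

Let the columns of $\boldsymbol B$ be the rows of $\boldsymbol\Phi$ indexed by $S$, each repeated $p$ times. Let $\boldsymbol E$ have the corresponding rows $\boldsymbol\epsilon_{ik}^T$. Then $Y_S\le6\sqrt r\|\boldsymbol B\boldsymbol E\|/p$, while $\|\boldsymbol B\|_F^2=p|S|N/J$ and $\|\boldsymbol B\|^2\le2p$. Comparison with Gaussian variables and Chevet's inequality give

$$\mathbb E\|\boldsymbol B\boldsymbol E\|\lesssim\|\boldsymbol B\|_F+\|\boldsymbol B\|\sqrt{N_f}.$$

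Also, $Y_S$ is a convex $\sqrt{2/p}$-Lipschitz function of the signs. By convex concentration,

$$\|Z_S\|_{L_q}\lesssim p^{-1/2}\big(\sqrt{r|S|N/J}+\sqrt{rN_f}+\sqrt q\big).$$

Take $q=3|S|\ln J+rN_f$, apply Markov's inequality, and sum over $S$. With probability at least $1-e^{-rN_f}$, every $S$ satisfies

$$Z_S\le a_1\sqrt{|S|}+a_2,\qquad a_1^2\lesssim\frac{rN/J+\ln J}p,\qquad a_2^2\lesssim\frac{rN_f}p.\tag{18}$$

On this event, fix $\boldsymbol X\in\mathcal K$ and put $\zeta_i=(\mathbb E\xi_i-\xi_i)_+$. By (18), the $t$-th largest $\zeta_i$ is at most $a_1/\sqrt t+a_2/t$. Let $S$ index the $\lfloor\delta J/16\rfloor$ largest of them. Then

$$\sum_{i\notin S}\zeta_i^2\lesssim a_1^2\ln J+\frac{a_2^2}{\delta J}\lesssim\frac{rN\ell+N\ell^5+rN_f/\delta}M.$$

For $C$ large enough, this sum is at most $1/128$. Applying (16) to each column of $\boldsymbol X$ gives $\sum_{i\notin S}(\mathbb E\xi_i)^2\ge1/32$. Therefore

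$$\sqrt2\,\|\mathcal L(\boldsymbol X)\|_2\ge\|\boldsymbol\xi\|_2\ge\frac1{\sqrt{32}}-\frac1{\sqrt{128}}=\frac{\sqrt2}{16}.\qquad∎$$

By Lemma 14, condition (5) implies the hypothesis of Lemma 16. If $\operatorname{rank}\boldsymbol X\le r$, then $\|\boldsymbol X\|_*\le\sqrt r\|\boldsymbol X\|_F$. So (17) gives stability with $\kappa_0=5/96$.

It remains to prove (6), for which we use the decomposition of [5]. Let $\boldsymbol X=\widehat{\boldsymbol A}-\boldsymbol A$, so that $\|\mathcal L(\boldsymbol X)\|_2\le2\eta_0$. Let $\boldsymbol X_2$ be the compression of $\boldsymbol X$ to the orthogonal complements of the column and row spaces of $\boldsymbol A_r$. Then $\boldsymbol X_1=\boldsymbol X-\boldsymbol X_2$ has rank at most $2r$, and $\|\boldsymbol X_1\|_F\le\|\boldsymbol X\|_F$.

We have $\|\boldsymbol A_r+\boldsymbol X_2\|_*=\|\boldsymbol A_r\|_*+\|\boldsymbol X_2\|_*$. Together with $\|\widehat{\boldsymbol A}\|_*\le\|\boldsymbol A\|_*$, this gives $\|\boldsymbol X_2\|_*\le\|\boldsymbol X_1\|_*+2\|\boldsymbol A-\boldsymbol A_r\|_*$. Hence

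$$\|\boldsymbol X\|_*\le2\sqrt{2r}\,\|\boldsymbol X\|_F+2\|\boldsymbol A-\boldsymbol A_r\|_*.$$

Substituting this into (17) and using $2\sqrt2/6<1/2$ proves (6). ∎
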